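# First-Order Optimality of Amplify-and-Forward Precoding among All Causal Strategies for Control over MIMO Fading Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a networked control system in which a sensor observes an $L$-dimensional linear Gaussian plant and reaches a remote controller over a MIMO fading channel. Both ends know the fading causally, the sensor has noiseless feedback, and the transmit power is limited in mean given the fading. We ask how much nonlinear or event-driven encoders can gain over linear amplify-and-forward (AF) precoding.

For an arbitrary fading process, we compare every causal strategy, in every slot and on every fading path, with an AF policy that uses only the strongest eigenchannel and whose precoder ignores the realized estimation error. If the signal-to-noise ratio per slot never exceeds $c$, the AF policy needs at most $e^{c}$ times the power, and its error covariance is at most $e^{c(1+\log L)}$ times as large in the semidefinite order.

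Hence AF precoding is optimal in average cost up to $\mathcal O(\tau)$, where $\tau$ is the slot duration, when the channel gain is bounded and the power limit is strictly feasible. For Rayleigh fading with arbitrary memory, the gap is $\mathcal O(\tau\log(1/\tau))$ on a fixed time interval. The same order holds in the long run if each end has at least $L$ antennas and we allow rare multi-stream slots and a vanishing mean excess of power.

The main tool is a causal comparison theorem. It replaces any encoder by Gaussian measurements with no larger error covariance and no more information in any slot. For Markov fading and a finite horizon, the resulting problem is a geodesically convex dynamic program with a threshold transmission rule.

## I. Introduction

### A. Background

A networked control system (NCS) closes a feedback loop over a communication link. On a wireless MIMO link, the sensor must decide in every slot whether to transmit, which part of the state to describe, and how to use its antennas. Zhang, Lau and Zhang [1] posed this as a Markov decision process over AF precoders. A perturbation analysis in the slot duration led them to a policy that uses only the strongest eigenchannel. The policy is event-driven: it transmits when a function of the realized estimation error crosses a threshold.

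That optimization is confined to AF precoders with a Kalman receiver, which leaves two questions. How far is AF precoding from the best that any causal encoder can do? And does it pay to let the precoder depend on the realized error?

Scalar plants are well understood. Linear strategies are optimal over a scalar Gaussian channel [2], and continuous-time fading channels are studied in [3]. In [4], the entropy power inequality gives the exact distortion for many identical scalar plants under random rates. A general system matrix is not treated there.

For vector plants, much of the literature concerns stabilizability [5]–[7]. In particular, [6] shows that nonlinear codes can stabilize plants that linear codes cannot, so exact optimality of AF precoding at a fixed slot duration cannot be expected. Performance bounds come from sequential rate-distortion theory [8]–[10], which shows that Gaussian measurements minimize the *total* information needed for a given error. Such bounds suit a static channel. Under fading with memory, however, each slot on each fading path has its own information budget, and a bound on the total misses the damage done by long fades. The entropy power inequality does apply slot by slot, but it controls only a determinant and does not see how the error is spread among directions. We know of no earlier converse that is asymptotically tight for a general vector plant under fading with memory.

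### B. Our Contribution

We answer both questions to first order in the slot duration, assuming noiseless feedback and causal channel knowledge at both ends.

- **A causal Gaussian lower bound (Theorem 1).** Every strategy is dominated by Gaussian measurements that have no larger error covariance and carry no more information in any slot. The measurement in a slot depends only on the fading so far. This holds for every slot duration and every fading process.
- **AF precoding nearly attains the bound (Theorems 2 and 3).** One data stream tracks these measurements within a factor set by the largest signal-to-noise ratio (SNR) per slot. With bounded gain and a strictly feasible power limit, all nonlinear and event-driven encoding gains at most $\mathcal O(\tau)$ in average cost. For Rayleigh fading, the gain is $\mathcal O(\tau\log(1/\tau))$ under the conditions of Theorem 3.
- **Structure (Theorem 4).** For Markov fading and a finite horizon, the optimal Gaussian measurements follow a dormant/active rule of the form found in [1]. The threshold depends on the error covariance and the channel state, but not on the realized error.

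Our model differs from [1] in what is charged and what is revealed. We charge transmitted energy rather than precoder gain, and the controller does not receive a noiseless copy of the precoded channel matrix. A state-dependent precoder revealed without noise could by itself convey the state, which would make a comparison with arbitrary encoders empty.

The proof of Theorem 1 rotates independent copies of the system, an idea due to Lieb [11] and brought to information theory by Geng and Nair [12]. Gaussian comparisons for a fixed family of linear maps, and the related use of geodesic convexity, appear in [13]. Under fading, the Gaussian replacement must be chosen before the future is known. We obtain it as a monotone limit of operations that respect time order. The tracking bound reduces a matrix recursion to the greedy cup-emptying game of [14], [15].

*Notations:* $P\preceq P'$ means that $P'-P$ is positive semidefinite. $\mu_{\max}$ is the largest eigenvalue, $t^+=\max(t,0)$, and logarithms are natural. A superscript $n$ denotes a history up to time $n$. For $P,P'\succ0$, $\ell_1(P,P')\ge\dots\ge\ell_L(P,P')$ are the logarithms of the eigenvalues of $P'^{-1}P$. We put
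$$\kappa=\sum_{j=1}^{L-1}\frac1j\le 1+\log L,\qquad \psi(t)=\frac{e^t-1}{t}\le e^t,\qquad \psi(0)=1 .$$

## II. System Model

### A. Stochastic Dynamic System

The plant is
$$x(n+1)=Ax(n)+Bu(n)+w(n),\qquad x(0)=0, \tag{1}$$
where $x(n)\in\mathbb R^L$ and the $w(n)\sim\mathcal N(0,W)$ are i.i.d. with $W\succ0$. We write $\Phi(K)=AKA^T+W$. In statements about $\tau\to0$, (1) is a sampled diffusion: $A=e^{A_c\tau}$ and $W=\int_0^\tau e^{A_ct}W_ce^{A_c^Tt}dt$, with $A_c$ and $W_c$ fixed.

### B. MIMO Wireless Channel Model

In slot $n\ge1$ the sensor sends $s(n)\in\mathbb C^{N_t}$, and the controller receives
$$y(n)=H(n)s(n)+z(n)\in\mathbb C^{N_r}, \tag{2}$$
where the $z(n)\sim\mathcal{CN}(0,I)$ are i.i.d. and independent of $w$.

**Assumption 1 (Fading Process).** $H(n)$ is a Borel function of a channel state $\theta(n)$ in a standard Borel space. The process $\theta$ is independent of $(w,z)$. Its law is otherwise arbitrary and may depend on $\tau$.

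Let $\sigma_1(n)\ge\sigma_2(n)\ge\cdots$ be the eigenvalues of $H(n)^\dagger H(n)$, with orthonormal eigenvectors $v_1(n),v_2(n),\dots$, and put $\sigma^*=\sigma_1$. We call the fading *Rayleigh* if each $H(n)$ has i.i.d. $\mathcal{CN}(0,1)$ entries. Any dependence across slots is allowed.

### C. Information Structures at the Sensor and the Controller

Let $\zeta$ be common randomness and $\zeta'$ private randomness of the sensor, both independent of $(\theta,w,z)$. The controller and the sensor know, respectively,
$$I_C(n)=(\zeta,\theta^n,y^n),\qquad I_S(n)=(\zeta,\zeta',\theta^n,y^{n-1},x^n).$$

The uncontrolled state is $X_0=0$, $X_n=AX_{n-1}+w(n-1)$. It differs from $x(n)$ by a function of $I_C(n-1)$, so the estimation error is
$$\Delta(n)=x(n)-\hat x(n)=X_n-\mathbb E[X_n\mid I_C(n)].$$

## III. Problem Formulation

### A. Causal Strategies and AF Policies

**Definition 1 (Causal Strategy).** A strategy chooses $s(n)$ as a Borel function of $I_S(n)$ and $u(n)$ as a Borel function of $I_C(n)$. Its error covariance, power and slot SNR are the following functions of $\theta^n$, which we require to be finite:
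$$\Lambda(n)=\mathbb E[\Delta(n)\Delta(n)^T\mid\theta^n],\qquad p(n)=\frac1\tau\mathbb E[\|s(n)\|^2\mid\theta^n],\qquad \gamma(n)=2\tau\sigma^*(n)p(n).$$

This class contains quantizers, nonlinear analog maps, and event-driven precoders with arbitrarily large bursts.

**Definition 2 (Covariance-Driven AF Policy).** Such a policy sends $s(n)=F(n)\big(x(n)-\hat x^-(n)\big)$, where $\hat x^-(n)$ is the controller's one-step prediction and $F(n)\in\mathbb C^{N_t\times L}$ depends only on $\theta^n$. It is *single-stream* in slot $n$ if $F(n)=v_1(n)q^T$ for some $q\in\mathbb R^L$.

Under such a policy, the optimal estimator is the Kalman filter.

**Problem 1 (Optimal Causal Strategy).** Given $S\succeq0$, a power price $\lambda\ge0$ and a power limit $\bar P$, minimize
$$J_N=\frac1N\sum_{n=1}^N\mathbb E\big[\operatorname{Tr}(S\Lambda(n))+\lambda p(n)\big] \tag{3}$$
subject to $p(n)\le\bar P$ for all $n$ and all fading paths. For $N=\infty$, take the upper limit.

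Let $J_N^*(\bar P)$ be the infimum over all strategies. Let $J_N^{AF}(\bar P)$ be the infimum over covariance-driven AF policies that are single-stream in every slot. As $\tau\to0$, $S$ may vary but stays bounded.

**Remark 1 (LQG Control).** Let $(A,B)$ be controllable. For state and input weights $Q,R\succ0$, let $Z$ be the stabilizing solution of the Riccati equation, and put $\Psi=-(R+B^TZB)^{-1}B^TZA$. Completing squares shows that the LQG cost with terminal weight $Z$ equals a constant plus $\sum_n\mathbb E\|u(n)-\Psi x(n)\|^2_{R+B^TZB}$. The sensor can subtract past controls, so the control law does not restrict the achievable pairs $(\Lambda,p)$. Hence $u=\Psi\hat x$ is optimal, as in [8], and the joint design problem is Problem 1 with $S=\Psi^T(R+B^TZB)\Psi$.

### B. The Gaussian Covariance Problem

**Definition 3 (Covariance Plan).** A plan is a sequence of matrices $K(n)$, each a Borel function of $\theta^n$, with $K(0)=0$ and
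$$0\prec K(n)\preceq\Sigma(n):=\Phi(K(n-1)),\qquad n\ge1 .$$
Its rate and nominal power are
$$\rho(n)=\log\frac{\det\Sigma(n)}{\det K(n)},\qquad p_K(n)=\frac{\rho(n)}{2\tau\sigma^*(n)},$$
with $0/0=0$. We consider only plans with finite nominal power.

A plan describes a Kalman filter fed by a Gaussian measurement with information matrix $K(n)^{-1}-\Sigma(n)^{-1}$. That measurement carries $\rho(n)/2$ nats.

**Problem 2 (Optimal Plan).** Minimize (3) with $(K,p_K)$ in place of $(\Lambda,p)$, subject to $p_K(n)\le\bar P$. Denote the infimum by $J_N^G(\bar P)$.

## IV. First-Order Optimality of AF Precoding

### A. Causal Gaussian Lower Bound

For a fixed fading path, let $r(n)=I(X^n;y(n)\mid y^{n-1},\zeta)$ be the information delivered in slot $n$.

**Theorem 1 (Causal Gaussian Domination).** For every strategy there is a plan such that, for all $n\ge1$ and every fading path,
$$K(n)\preceq\Lambda(n),\qquad \rho(n)\le 2r(n)\le\gamma(n). \tag{4}$$
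In particular $p_K(n)\le p(n)$, and $J_N^G\le J_N^*\le J_N^{AF}$ for all $N\le\infty$.

*Proof:* See Appendix A.

The channel (2) enters only through the bound $2r(n)\le\gamma(n)$. The other inequalities in (4) hold for any link with finite $r(n)$, including a digital link with random rates. The bound $2r(n)\le\gamma(n)$ is also unchanged if the strategy may spread its energy over several channel uses per slot.

**Remark 2 (Why $K=\Lambda$ Does Not Work).** Take $L=1$, $A\ne0$ and an idealized link. Slot 1 reveals $X_1$, except for an erasure of probability $\varepsilon\in(0,1)$. Slot 2 is used only after an erasure, when a Gaussian measurement brings the variance down to $W$. Then $\Lambda(1)=\varepsilon W$ and $\Lambda(2)=W$, so
$$\log\frac{\Phi(\Lambda(1))}{\Lambda(2)}=\log(1+\varepsilon A^2)>\varepsilon\log(1+A^2)=2r(2).$$
An event-driven strategy can therefore reduce its mean error in one slot by more than a Gaussian measurement of the same rate. Theorem 1 says that any such gain was paid for in earlier slots.

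### B. Tracking a Plan by AF Precoding

A plan may measure all $L$ directions at once. The following AF policy serves only the direction in which it lags most. Its quantities carry a tilde, and $\tilde\Lambda(0)=0$.

**Algorithm 1 (AF Tracking of a Plan).** In slot $n$:

- **Step 1 [Directions].** Both ends compute $K(n)$ and $\tilde\Sigma(n)=\Phi(\tilde\Lambda(n-1))$. By a fixed Borel rule they choose $q_1,\dots,q_L$, orthonormal with respect to $\tilde\Sigma(n)$, such that
$$\tilde\Sigma(n)q_i=e^{\ell_i(\tilde\Sigma(n),K(n))}K(n)q_i .$$
Given $I_C(n-1)$ and $\theta(n)$, the variables $\eta_i=q_i^T(x(n)-\hat x^-(n))$ are i.i.d. $\mathcal N(0,1)$.
- **Step 2 [Transmission].** In a *single-stream slot* with power $\tilde p(n)$, the sensor sends $\sqrt{\tau\tilde p(n)}\,v_1\eta_1$. In a *multi-stream slot*, it sends each $\eta_i$ on eigenchannel $\lceil i/2\rceil$, in phase for odd $i$ and in quadrature for even $i$. The energy for $\eta_i$ is $(e^{\delta_i}-1)/(2\sigma_{\lceil i/2\rceil})$, where
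$$\delta_i=\ell_i(\tilde\Sigma(n),K(n))-\ell_i(\tilde\Sigma(n),\Sigma(n)). \tag{5}$$
- **Step 3 [Estimation].** The controller applies the Kalman update. Each real noise component has variance $1/2$. A single-stream slot therefore multiplies the variance of $\eta_1$ by $e^{-g(n)}$, where
$$g(n)=\log\big(1+2\tau\sigma^*(n)\tilde p(n)\big).$$
A multi-stream slot multiplies the variance of each $\eta_i$ by $e^{-\delta_i}$.

Since $K(n)\preceq\Sigma(n)$, the min–max theorem gives $\delta_i\ge0$. Taking determinants gives $\sum_i\delta_i=\rho(n)$.

**Lemma 1 (Tracking Bound).** For every plan, every choice of slot types and powers, and every fading path,
$$\tilde\Lambda(n)\preceq\exp\Big(\kappa\max_m g(m)+\sum_m\big(\rho(m)-g(m)\big)^+\Big)K(n). \tag{6}$$
Here $m$ ranges over the single-stream slots up to $n$, and an empty maximum is $0$.

*Proof:* See Appendix B.

### C. Performance Analysis

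Combining the two results gives the main theorem.

**Theorem 2 (Pathwise Comparison with Any Strategy).** Let any strategy be given, and put $\bar\gamma(n)=\max_{m\le n}\gamma(m)$. For each item below, there is a covariance-driven AF policy with the stated property for all $n$ and every fading path.

**(a) No extra power.** The policy is single-stream, $\tilde p(n)\le p(n)$, and
$$\tilde\Lambda(n)\preceq\exp\Big(\kappa\bar\gamma(n)+\tfrac12\sum_{m\le n}\gamma(m)^2\Big)\Lambda(n).$$

**(b) No accumulation in time.** The policy is single-stream, and
$$\tilde p(n)\le\psi(\gamma(n))\,p(n),\qquad \tilde\Lambda(n)\preceq e^{\kappa\bar\gamma(n)}\Lambda(n).$$

**(c) Unbounded SNR.** Suppose that $H(n)$ always has rank at least $L/2$, and fix $c>0$. Then $\tilde\Lambda(n)\preceq e^{\kappa c}\Lambda(n)$. Slots with $\gamma(n)\le c$ are single-stream with $\tilde p(n)\le\psi(c)p(n)$. In the other slots,
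$$\tilde p(n)\le\frac{e^{\gamma(n)}-1}{2\tau\sigma_{\lceil L/2\rceil}(n)}.$$

The same statements hold for any plan, with $(K,p_K,\rho)$ in place of $(\Lambda,p,\gamma)$.

*Proof:* See Appendix B.

The factors do not involve $A$, $W$ or the law of the fading. Because the comparison is pathwise and in the semidefinite order, one AF policy serves all weights $S$ and all prices $\lambda$ at once.

**Theorem 3 (Performance Gap).**

**(a) Bounded gain, any horizon.** Suppose $\sigma^*(n)\le\bar\sigma$, and put $c=2\tau\bar\sigma\bar P$. Let $0\le P_0<\bar P$, and suppose that $\varepsilon:=c\bar P/(2(\bar P-P_0))\le1$. Then for all $N\le\infty$,
$$J_N^G(\bar P)\le J_N^*(\bar P)\le J_N^{AF}(\bar P)\le e^{(1+\kappa)c}\big[J_N^G(\bar P)+\varepsilon J_N^G(P_0)\big]. \tag{7}$$
Call $\bar P$ *strictly feasible* if $J_\infty^*(P_0)$ stays bounded as $\tau\to0$ for some $P_0<\bar P$. In that case, the three average costs at $\bar P$ agree up to $\mathcal O(\tau)$.

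**(b) Rayleigh fading, fixed time interval.** For fixed $T$ and $N=\lfloor T/\tau\rfloor$,
$$J_N^{AF}(\bar P)-J_N^G(\bar P)=\mathcal O(\tau\log(1/\tau)).$$

**(c) Rayleigh fading, any horizon.** Suppose $L\le\min\{N_t,N_r\}$. There is $\varepsilon_\tau=\mathcal O(\tau\log(1/\tau))$, depending only on $\tau,\bar P,N_t,N_r$, such that the following holds for small $\tau$. For every strategy with $p(n)\le\bar P$, there is a covariance-driven AF policy such that, almost surely for all $n$,
$$\tilde\Lambda(n)\preceq(1+\varepsilon_\tau)\Lambda(n),\qquad \tilde p(n)\le(1+\varepsilon_\tau)p(n)+\chi(n),$$
where $\chi(n)\ge0$ and $\mathbb E\chi(n)\le\varepsilon_\tau$. Its cost is at most $(1+\varepsilon_\tau)J_N+\lambda\varepsilon_\tau$ for all $N\le\infty$. It is single-stream whenever $\sigma^*(n)\le12\log(1/\tau)$.

*Proof:* See Appendix C.

The policies in (a) and (b) obey the limit $\bar P$ exactly. The policy in (c) may exceed it, by at most $(1+\bar P)\varepsilon_\tau$ in expectation.

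### D. Structural Properties of the Optimal Plan

For $P,P'\succ0$ and $t\in[0,1]$, let
$$P\#_tP'=P^{1/2}(P^{-1/2}P'P^{-1/2})^tP^{1/2}.$$
A function is *geodesically convex* if it is convex along all these curves.

Let $\theta$ be Markov, $N<\infty$ and $\bar P>0$. The dynamic program for Problem 2 is $V_{N+1}=0$ and
$$G_n(K,\theta)=\operatorname{Tr}(SK)+\mathbb E\big[V_{n+1}(\Phi(K),\theta(n+1))\mid\theta(n)=\theta\big],$$
$$V_n(\Sigma,\theta)=\min_{K}\Big\{G_n(K,\theta)+\frac{\lambda\rho}{2\tau\sigma^*}\Big\}. \tag{8}$$
The minimum is over $0\prec K\preceq\Sigma$ with $\rho=\log(\det\Sigma/\det K)\le2\tau\sigma^*\bar P$. Define
$$\nu_n(\Sigma,\theta)=2\tau\sup_{\Pi\succeq0,\ \operatorname{Tr}\Pi=1}\ \lim_{t\downarrow0}\frac{G_n(\Sigma,\theta)-G_n(\Sigma^{1/2}e^{-t\Pi}\Sigma^{1/2},\theta)}{t}.$$

**Theorem 4 (Threshold Structure).** The functions $V_n$ and $G_n$ are nondecreasing and geodesically convex in their matrix arguments. The minimizers in (8) give an optimal plan, and they have two modes.

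- **Dormant mode.** If $\lambda\ge\sigma^*\nu_n(\Sigma,\theta)$, then $K=\Sigma$ is optimal.
- **Active mode.** If $\lambda<\sigma^*\nu_n(\Sigma,\theta)$, then every minimizer has $\rho>0$.

Where $G_n$ is differentiable, $\nu_n=2\tau\mu_{\max}\big(\Sigma^{1/2}\nabla G_n(\Sigma,\theta)\Sigma^{1/2}\big)$.

*Proof:* See Appendix D.

Run on this plan with $\tilde p=p_K$, Algorithm 1 transmits exactly in the plan's active slots. For Rayleigh fading it attains the gap in Theorem 3(b). Thus the single eigenchannel and the threshold form of [1] remain first-order optimal in that setting against all causal strategies, and the threshold need not involve $\Delta$.

## V. Summary

With noiseless feedback and causal channel knowledge, every causal strategy for a vector Gaussian plant is dominated by a causal Gaussian covariance plan. AF precoding tracks such a plan within a factor governed by the SNR per slot. Under the conditions of Theorem 3, nonlinear and event-driven encoders therefore gain only a vanishing amount as the slot duration tends to zero, and Problem 2 gives the optimal cost to that accuracy.

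We do not solve (8) in closed form. We also leave open whether the excess power in Theorem 3(c) can be removed, and what happens with noisy feedback or a limit on the signal amplitude.

## Appendix A: Proof of Theorem 1

### A. Observation Processes

An *observation process* $\mathcal O$ is a joint law of the source $(X_n)$ and of random elements $U_0,U_1,\dots$ of standard Borel spaces. We require that, for every $n\ge0$, the future noise $(w(m))_{m\ge n}$ be independent of $(X^n,U^n)$. Put $P_0=0$ and, for $n\ge1$,
$$P_n(\mathcal O)=\mathbb E\operatorname{Cov}(X_n\mid U^n),\qquad r_n(\mathcal O)=I(X^n;U_n\mid U^{n-1}),\qquad h_n(\mathcal O)=h(X_n\mid U^{n-1}).$$

The entropy $h_n$ is finite, since it lies between $h(w(0))$ and $h(X_n)$. We have $\mathbb E\operatorname{Cov}(X_n\mid U^{n-1})=\Phi(P_{n-1})$, and Gaussian laws maximize entropy. Therefore
$$P_n\preceq\Phi(P_{n-1}),\qquad r_n\ge h_n-\tfrac12\log\det(2\pi eP_n). \tag{9}$$

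A *mixture* of countably many observation processes draws a label independently of the source, appends it to $U_0$, and then follows the labelled process. It is again an observation process, and its $P_n$, $r_n$ and $h_n$ are the corresponding weighted averages.

### B. Rotating Independent Copies

Fix $M\ge2$ and an orthogonal $M\times M$ matrix $O$ whose first row is $M^{-1/2}(1,\dots,1)$. Take independent copies $(X^{(j)},U^{(j)})$ of $\mathcal O$, and put
$$Y_{i,n}=\sum_{j=1}^MO_{ij}X_n^{(j)},\qquad \mathbf U_n=(U_n^{(1)},\dots,U_n^{(M)}).$$
The processes $Y_1,\dots,Y_M$ are independent copies of the source, driven by the rotated noises.

Let $\mathcal O^{[i]}$ have source $Y_i$ and observation $(\mathbf U_n,Y_{<i,n})$ at time $n$, where $Y_{<i}=(Y_1,\dots,Y_{i-1})$. The future noises of all copies are jointly independent of the past of all copies. Hence $\mathcal O^{[i]}$ is an observation process.

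**Lemma 2.** For every $n\ge1$:

1. $\sum_{i=1}^Mr_n(\mathcal O^{[i]})=Mr_n(\mathcal O)$.
2. $P_n(\mathcal O^{[i]})\preceq P_n(\mathcal O)$, with equality for $i=1$.
3. $h_n(\mathcal O^{[1]})\ge\frac12\log\det\big(2\pi e\,\Phi(P_{n-1}(\mathcal O))\big)-C_n/\log M$, where $C_n$ depends only on $A$, $W$ and $n$.

*Proof of 1.* By the chain rule,
$$r_n(\mathcal O^{[i]})=I(Y_i^n;Y_{<i,n}\mid\mathbf U^{n-1},Y_{<i}^{n-1})+I(Y_i^n;\mathbf U_n\mid\mathbf U^{n-1},Y_{<i}^n).$$
Given the conditioning in the first term, $Y_{<i,n}$ is a function of the rotated noises with indices below $i$ at time $n-1$. These are independent of $(Y_i^n,\mathbf U^{n-1},Y_{<i}^{n-1})$, so the first term is zero.

The second terms sum to $I(Y_1^n,\dots,Y_M^n;\mathbf U_n\mid\mathbf U^{n-1})$. This equals $Mr_n(\mathcal O)$, because $O$ is invertible and the copies are independent.

*Proof of 2.* Given $\mathbf U^n$, the copies remain independent. Thus
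$$\mathbb E\operatorname{Cov}(Y_{i,n}\mid\mathbf U^n)=\sum_jO_{ij}^2P_n(\mathcal O)=P_n(\mathcal O).$$
Further conditioning can only decrease this matrix, and there is none for $i=1$.

*Proof of 3.* We need a central limit estimate that is uniform in $\mathcal O$. Let $\mathcal U_j$ be the observation history of copy $j$ up to time $n-1$, and put
$$\xi_j=W^{-1/2}A\big(X^{(j)}_{n-1}-\mathbb E[X^{(j)}_{n-1}\mid\mathcal U_j]\big),\qquad \Gamma_j=\mathbb E[\xi_j\xi_j^T\mid\mathcal U_j],\qquad \Gamma=\mathbb E\Gamma_j .$$
By Jensen's inequality,
$$\mathbb E\|\xi_j\|^4\le16\|W^{-1/2}A\|^4\,\mathbb E\|X_{n-1}\|^4 .$$
This bound does not depend on $\mathcal O$. Below, $C$ denotes constants that depend only on this bound and on $L$.

The normalized prediction error of $Y_{1,n}$ is
$$\Xi=M^{-1/2}\sum_j\xi_j+\eta,$$
where $\eta\sim\mathcal N(0,I)$ is independent of all $(\xi_j,\mathcal U_j)$. Its covariance is $I+\Gamma=W^{-1/2}\Phi(P_{n-1}(\mathcal O))W^{-1/2}$, and $\mathbb E\|\Xi\|^4\le C$.

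Let $f$ be the conditional density of $\Xi$ given $\mathbf U^{n-1}$, and let $\varphi$ be the $\mathcal N(0,I+\Gamma)$ density. Then
$$\tfrac12\log\det\big(2\pi e\,\Phi(P_{n-1}(\mathcal O))\big)-h_n(\mathcal O^{[1]})=\mathbb E\int f\log\frac f\varphi . \tag{10}$$

Put $\phi_j(\omega)=\mathbb E[\exp(\mathrm i\,\omega^T\xi_j/\sqrt M)\mid\mathcal U_j]$. Taylor's formula gives
$$\big|\phi_j(\omega)-e^{-\omega^T\Gamma_j\omega/(2M)}\big|\le\frac{\|\omega\|^3\,\mathbb E[\|\xi_j\|^3\mid\mathcal U_j]}{6M^{3/2}}+\frac{\|\omega\|^4\|\Gamma_j\|^2}{8M^2}.$$
Also $\mathbb E\|M^{-1}\sum_j\Gamma_j-\Gamma\|\le C/\sqrt M$. All factors have modulus at most one, so
$$\mathbb E\Big|\prod_j\phi_j(\omega)-e^{-\omega^T\Gamma\omega/2}\Big|\le\frac{C(1+\|\omega\|^4)}{\sqrt M}.$$
Multiplying by $e^{-\|\omega\|^2/2}$ and applying Fourier inversion gives $\mathbb E\sup|f-\varphi|\le C/\sqrt M$.

Next, $f\le(2\pi)^{-L/2}$ and $\varphi(t)\ge C^{-1}e^{-\|t\|^2/2}$. Fix $a>0$.

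- For $\|t\|\le a$, we have $\log(f/\varphi)\le(f-\varphi)/\varphi\le Ce^{a^2/2}\sup|f-\varphi|$.
- For $\|t\|>a$, we have $\log(f/\varphi)\le C+\|t\|^2/2$.

Integrate against $f$ and use $\mathbb E\|\Xi\|^4\le C$. This bounds (10) by $Ce^{a^2/2}/\sqrt M+C/a^2$. Taking $a^2=\frac12\log M$ proves the claim. ∎

### C. A Monotone Limit

Write $\mathcal F\mathcal O=\mathcal O^{[1]}$, and let $\mathcal R\mathcal O$ be the uniform mixture of $\mathcal O^{[2]},\dots,\mathcal O^{[M]}$. Lemma 2 shows that $\mathcal F\mathcal O$ is nearly Gaussian, and we rotate the remainder again. Let $\mathcal T_M\mathcal O$ be the mixture of the processes $\mathcal F\mathcal R^k\mathcal O$, $k\ge0$, with weights $\pi_k=M^{-1}(1-M^{-1})^k$.

Part 1 of Lemma 2 reads
$$r_n(\mathcal O)=M^{-1}r_n(\mathcal F\mathcal O)+(1-M^{-1})r_n(\mathcal R\mathcal O).$$
Iterate this identity and drop the nonnegative remainder. Together with part 2, this gives
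$$r_n(\mathcal T_M\mathcal O)\le r_n(\mathcal O),\qquad P_n(\mathcal T_M\mathcal O)=\sum_k\pi_kP_n(\mathcal R^k\mathcal O)\preceq P_n(\mathcal O). \tag{11}$$

If $0\preceq P'\preceq P$, concavity of $\log\det$ and $\Phi(P')\succeq W$ give
$$\log\det\Phi(P')\ge\log\det\Phi(P)-\operatorname{Tr}\big(W^{-1}A(P-P')A^T\big).$$
Apply this with $P=P_{n-1}(\mathcal O)$ and $P'=P_{n-1}(\mathcal R^k\mathcal O)$. Apply part 3 to $\mathcal R^k\mathcal O$, and average over $k$. The result is
$$\begin{aligned}2h_n(\mathcal T_M\mathcal O)\ge{}&\log\det\big(2\pi e\,\Phi(P_{n-1}(\mathcal O))\big)-\frac{2C_n}{\log M}\\&-\operatorname{Tr}\Big(W^{-1}A\big[P_{n-1}(\mathcal O)-P_{n-1}(\mathcal T_M\mathcal O)\big]A^T\Big).\end{aligned} \tag{12}$$

Now set $\mathcal O_1=\mathcal O$ and $\mathcal O_M=\mathcal T_M\mathcal O_{M-1}$ for $M\ge2$. By (11), $P_n(\mathcal O_M)$ decreases to a limit $K_n\preceq P_n(\mathcal O)$. By (9), $K_n\preceq\Phi(K_{n-1})$.

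Apply (12) to $\mathcal O_{M-1}$. The trace term tends to zero, because $P_{n-1}(\mathcal O_M)$ converges. With (9) and (11), we obtain
$$2r_n(\mathcal O)\ge2r_n(\mathcal O_M)\ge\log\det\Phi\big(P_{n-1}(\mathcal O_{M-1})\big)-\log\det P_n(\mathcal O_M)-o(1).$$
If $r_n(\mathcal O)<\infty$, it follows that $K_n\succ0$ and
$$\log\det\Phi(K_{n-1})-\log\det K_n\le2r_n(\mathcal O). \tag{13}$$

### D. Causality and Application to the Channel

Each operation above maps the law of a process up to time $n$ to a law up to time $n$. Hence $K_n$ depends only on the law of $(X^n,U^n)$.

Suppose that this law is a Borel kernel in a parameter. Products, linear images and countable mixtures preserve that property. Moreover, $P_n$ is Borel in the parameter: by martingale convergence, it is the limit of the mean conditional covariances given a fixed generating sequence of finite partitions. Thus $K_n$ is Borel in the parameter.

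Fix a fading path, and take $U_0=\zeta$ and $U_n=y(n)$. Since $\theta$ is independent of the other primitive variables, this is an observation process with $P_n=\Lambda(n)$ and $r_n=r(n)$. Its law up to time $n$ is a Borel kernel in $\theta^n$.

The noise $z(n)$ is independent of $(X^n,U^{n-1},s(n))$. With expectations taken on the fixed path,
$$r(n)\le h(y(n))-h(z(n))\le\log\det\big(I+\mathbb E[Hss^\dagger H^\dagger]\big)\le\tau\sigma^*(n)p(n)=\gamma(n)/2 .$$
So $K(n)=K_n$ is a plan, and (13) gives (4). ∎

## Appendix B: Proofs of Lemma 1 and Theorem 2

### A. Proof of Lemma 1

We first show that, for $P,P'\succ0$,
$$\ell_i(\Phi(P),\Phi(P'))\le\ell_i(P,P')^+. \tag{14}$$
Put $\ell=\ell_i(P,P')$. There is a subspace $E$ of codimension $i-1$ on which $v^TPv\le e^{\ell}v^TP'v$. The subspace $\{v:A^Tv\in E\}$ has codimension at most $i-1$, and on it $v^T\Phi(P)v\le e^{\ell^+}v^T\Phi(P')v$. The min–max theorem gives (14).

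Fix a final time, and let $c$ be the largest $g(m)$ over the single-stream slots up to that time. Let $D(n)$ be the sum in (6), and put
$$a_i(n)=\big(\ell_i(\tilde\Lambda(n),K(n))-D(n)\big)^+,\qquad a_i(0)=0 .$$
By (14), and by $\tilde\Sigma(1)=\Sigma(1)$ when $n=1$,
$$\ell_i(\tilde\Sigma(n),\Sigma(n))\le a_i(n-1)+D(n-1). \tag{15}$$

Define $\beta_L=1-1/L$ and $\beta_k=\beta_{k+1}+1/(k+1)$ for $k<L$. Then $\beta_k\ge1$ for $k<L$, and $\beta_1=\kappa$. We prove by induction on $n$ that
$$\sum_{i\le k}a_i(n)\le ck\beta_k,\qquad k=1,\dots,L. \tag{16}$$
The case $k=1$ is (6). Note that $\tilde\Sigma(n)$, $K(n)$ and $\tilde\Lambda(n)$ are all diagonal as quadratic forms in the basis $(q_i)$.

*Multi-stream slot.* By (5), $\ell_i(\tilde\Lambda(n),K(n))=\ell_i(\tilde\Sigma(n),\Sigma(n))$. Also $D(n)=D(n-1)$. So (15) gives $a_i(n)\le a_i(n-1)$, and (16) persists.

*Single-stream slot.* Write $g=g(n)$ and $d=(\rho(n)-g)^+$, and put
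$$b_i=\big(\ell_i(\tilde\Sigma(n),K(n))-D(n)\big)^+ .$$
By (5) and (15), $b_i\le a_i(n-1)+(\delta_i-d)^+$. The $\delta_i$ are nonnegative with sum $\rho(n)$, so $\sum_i(\delta_i-d)^+\le\rho(n)-d\le g$. Hence
$$\sum_{i\le k}b_i\le ck\beta_k+g,\qquad k=1,\dots,L. \tag{17}$$
The vector $a(n)$ is the decreasing rearrangement of $((b_1-g)^+,b_2,\dots,b_L)$. There are three cases.

- If $b_1<g$, then all entries are at most $c$ and one of them is zero. This gives (16), because $\beta_k\ge1$ for $k<L$ and $L\beta_L=L-1$.
- If $b_1\ge g$ and the $k$ largest entries include $b_1-g$, their sum is $\sum_{i\le k}b_i-g$. By (17), this is at most $ck\beta_k$.
- Otherwise $k<L$, and the $k$ largest entries are $b_2,\dots,b_{k+1}$. By (17), their sum is at most
$$\frac{k}{k+1}\sum_{i\le k+1}b_i\le ck\Big(\beta_{k+1}+\frac1{k+1}\Big)=ck\beta_k .$$

This proves (16). ∎

### B. Proof of Theorem 2

Take the plan from Theorem 1, or the given plan. It satisfies $K\preceq\Lambda$, $p_K\le p$ and $\rho\le\gamma$. Apply Lemma 1 with the following choices.

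For (a), use $\tilde p=p_K$. Then $g=\log(1+\rho)\le\gamma$ and $\rho-g\le\rho^2/2\le\gamma^2/2$.

For (b), use $\tilde p=\psi(\rho)p_K$. Then $g=\rho$, and $\psi$ is increasing.

For (c), proceed as in (b) when $\gamma(n)\le c$, and use a multi-stream slot otherwise. Since $\sum_i(e^{\delta_i}-1)\le e^{\rho(n)}-1$, the energy of such a slot is at most $(e^{\gamma(n)}-1)/(2\sigma_{\lceil L/2\rceil})$. ∎

## Appendix C: Proof of Theorem 3

### A. Averaging Two Plans

We use standard properties of the weighted geometric mean [16]:

- $P\#_tP'$ is nondecreasing in both arguments.
- $P\#_tP'\preceq(1-t)P+tP'$.
- $\log\det(P\#_tP')$ is affine in $t$.
- $\Phi(P\#_tP')\preceq\Phi(P)\#_t\Phi(P')$, by the transformer inequality and superadditivity.

We also use the following observation. Suppose $0\prec K'\preceq\Sigma'$ and $0\prec\Sigma\preceq\Sigma'$. Put $\Omega=K'^{-1}-\Sigma'^{-1}$ and $K=(\Sigma^{-1}+\Omega)^{-1}$. Then
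$$K\preceq\Sigma,\qquad K\preceq K',\qquad \frac{\det\Sigma}{\det K}=\det(I+\Omega^{1/2}\Sigma\,\Omega^{1/2})\le\frac{\det\Sigma'}{\det K'}. \tag{18}$$

Given plans $K_0$ and $K_1$, put $K'(n)=K_0(n)\#_tK_1(n)$ and $\Sigma'(n)=\Sigma_0(n)\#_t\Sigma_1(n)$, with $K'(0)=0$. Then $K'(n)\preceq\Sigma'(n)$ and $\Phi(K'(n-1))\preceq\Sigma'(n)$. Applying (18) slot by slot yields a plan with
$$K(n)\preceq(1-t)K_0(n)+tK_1(n),\qquad p_K(n)\le(1-t)p_{K_0}(n)+tp_{K_1}(n). \tag{19}$$

### B. Bounded Gain

Let $K_0$ and $K_1$ be plans with limits $\bar P$ and $P_0$, respectively, and apply (19) with $t=\varepsilon$. The resulting plan has $p_K\le(1-c/2)\bar P$ and $\rho\le c$.

Since $\psi(c)(1-c/2)\le1$, the policy of Theorem 2(b) obeys the limit $\bar P$. Its cost is at most $\max\{\psi(c),e^{\kappa c}\}\le e^{(1+\kappa)c}$ times the cost of the plan. Taking infima over $K_0$ and $K_1$ gives the last inequality in (7). The other two come from Theorem 1.

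The $\mathcal O(\tau)$ claim follows from $J_\infty^G(\bar P)\le J_\infty^G(P_0)\le J_\infty^*(P_0)$.

### C. Rayleigh Fading

The gain $\sigma^*$ is at most $\|H\|_F^2$, which has a Gamma law with shape $N_tN_r$ and unit scale. Hence $\mathbb E[(1+\sigma^{*3})e^{\sigma^*/2}]<\infty$.

*Part (b).* Apply Theorem 2(a) to any feasible plan. This gives $\tilde\Lambda(n)\preceq e^{\Upsilon}K(n)$ for $n\le N$, where
$$\Upsilon=2\kappa\tau\bar P\max_{m\le N}\sigma^*(m)+2\tau^2\bar P^2\sum_{m\le N}\sigma^*(m)^2 .$$
Also $\tilde\Lambda(n)\preceq\operatorname{Cov}(X_n)$, which is bounded uniformly for $n\tau\le T$. Therefore
$$\operatorname{Tr}(S\tilde\Lambda(n))-\operatorname{Tr}(SK(n))\le(1-e^{-\Upsilon})\operatorname{Tr}(S\tilde\Lambda(n))\le\Upsilon\operatorname{Tr}(S\operatorname{Cov}(X_n)).$$
By Jensen's inequality, $\mathbb E\max_{m\le N}\sigma^*(m)\le2\log(N\,\mathbb Ee^{\sigma^*/2})$, whatever the dependence across slots. So $\mathbb E\Upsilon=\mathcal O(\tau\log(1/\tau))$, which proves (b).

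*Part (c).* The matrices $H(n)$ have full rank almost surely. Put $\sigma_0=12\log(1/\tau)$ and $j=\lceil L/2\rceil$, and apply Theorem 2(c) with $c=2\tau\bar P\sigma_0$. Both $e^{\kappa c}$ and $\psi(c)$ are $1+\mathcal O(\tau\log(1/\tau))$. A multi-stream slot requires $\sigma^*>\sigma_0$, and its power is at most
$$\chi=\mathbf 1\{\sigma^*>\sigma_0\}\,\bar P\,e^{2\tau\bar P\sigma^*}\sigma^*/\sigma_j .$$

We claim that $\mathbb E\sigma_j^{-3/2}<\infty$ when $L\ge3$. Let $H_1$ consist of the first $j$ rows of $H$. Then $1/\sigma_j\le\operatorname{Tr}\big((H_1H_1^\dagger)^{-1}\big)$. Each diagonal entry of this inverse is the reciprocal of a Gamma variable with shape $N_t-j+1\ge2$, which proves the claim.

For $6\tau\bar P\le1/4$, Hölder's inequality now gives
$$\mathbb E\chi\le C\Big(\mathbb E\big[\mathbf 1\{\sigma^*>\sigma_0\}(1+\sigma^{*3})e^{\sigma^*/4}\big]\Big)^{1/3}\le C'e^{-\sigma_0/12}=C'\tau .$$
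When $L\le2$, we have $\sigma^*/\sigma_j=1$, and the same bound holds. This proves (c). ∎

## Appendix D: Proof of Theorem 4

We show by backward induction that $V_n(\cdot,\theta)$ is nondecreasing and geodesically convex, and that $V_n(t\Sigma,\theta)\le tV_n(\Sigma,\theta)$ for $t\ge1$. It is nonnegative, and it is bounded above by the cost of staying silent.

Suppose that $V_{n+1}$ has these properties. Then so does $G_n$, by the facts listed in Appendix C and by $\Phi(tK)\preceq t\Phi(K)$. Monotonicity and the scaling inequality make $G_n$ continuous in $K$. The feasible set in (8) is compact, so a Borel minimizer exists by the measurable maximum theorem.

The three properties pass to $V_n$ as follows.

- Monotonicity follows from (18).
- For the scaling inequality, note that $tK$ is feasible at $t\Sigma$ with the same rate as $K$ at $\Sigma$.
- For convexity, let $K_0$ and $K_1$ be minimizers at $\Sigma_0$ and $\Sigma_1$, with rates $\rho_0$ and $\rho_1$. Then $K_0\#_tK_1$ is feasible at $\Sigma_0\#_t\Sigma_1$, with rate $(1-t)\rho_0+t\rho_1$. Geodesic convexity of $G_n$ gives that of $V_n$.

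The usual finite-horizon dynamic programming argument shows that the minimizers form an optimal plan.

If $\sigma^*=0$, only $K=\Sigma$ is feasible. Otherwise every feasible $K$ has the form $\Sigma^{1/2}e^{-t\Pi}\Sigma^{1/2}$, with $\Pi\succeq0$, $\operatorname{Tr}\Pi=1$ and $t=\rho\in[0,2\tau\sigma^*\bar P]$. For fixed $\Pi$ this curve is a geodesic, so the objective in (8) is convex in $t$. Thus $K=\Sigma$ is optimal exactly when the right derivative at $t=0$ is nonnegative for every $\Pi$. That condition is $\lambda\ge\sigma^*\nu_n$.

If $G_n$ is differentiable at $\Sigma$, the limit in the definition of $\nu_n$ equals $\operatorname{Tr}(\Pi\,\Sigma^{1/2}\nabla G_n\Sigma^{1/2})$. Its supremum over $\Pi$ is the largest eigenvalue. ∎
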